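\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{More Players, Fewer Rounds:\\ Additive Rewards Remove the Price of Decentralization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-player bandit with hidden actions and private rewards, each round produces $M$ independent samples, but each player sees only one. We prove that if the mean reward is additive across players, the team can still learn as fast as a controller who sees every sample, up to logarithmic factors. This requires no communication and no burn-in, and it holds at every confidence level. With $A$ actions per player and gap $\Delta$, all players identify the best joint arm in $\widetilde O(A/(M\Delta^2))$ rounds, and our bound matches the pooled lower bound instance by instance. A larger team therefore finishes \emph{sooner}, although it has more to learn. For large $M$ the whole run ends before any one player could transmit a single bit unaided. The algorithm uses the unknown reward function as an amplifier: a team calibrated in $n$ random groups averages observations just well enough to calibrate itself in $2n$ groups, at a cost that does not grow with $n$. The same method identifies the top $K$ arms in $\widetilde O(A\log^2(2K)/(M\Delta^2))$ rounds, compared with the previous $\widetilde O(M^3A/\Delta^2)$. Without any gap assumption it attains the pooled minimax rates $\widetilde\Theta(MA/\eps^2)$ for $\eps$-optimality and $\widetilde\Theta(\sqrt{MAT})$ for regret. The $\eps$-optimality result extends to interaction graphs of bounded degree.
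\end{abstract}

\section{Introduction}

Best-arm identification is a basic problem in multi-armed bandits \cite{evendar,karnin}. When several agents gather samples and may exchange messages, they can divide the learning time by their number \cite{hillel,tao}. In the joint-action model of \cite{cjj} there are no messages. Each player controls one component of the arm, and under full asymmetry (Problem~C) it observes neither the actions nor the rewards of its teammates.

Xu, Nguyen and Chang \cite{xnc} studied top-$K$ identification in this model. They note that pooling the $M$ private reward streams would save a factor $M$, and their main open question is whether this saving can be approached when actions are visible. They also propose additive rewards as the way to avoid exploring all $A^M$ joint arms. For that model they obtain $\widetilde O(M^3A/\Delta^2)$ rounds for the top $K$ arms. For the best arm with a shared reward they obtain $\widetilde\Theta(A/\Delta^2)$ rounds, whatever the size of the team.

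Pooling matters most in the additive model, where there are only $MA$ parameters and a factor $M$ is polynomial in the size of the problem. It also looks impossible there once actions are hidden. Suppose that each player has two actions whose values differ by $\Delta$. A player then needs about $1/\Delta^2$ rounds to learn its better action from its own rewards, and as many to signal one bit through the rewards of the others. A pooling controller finishes in about $1/(M\Delta^2)$ rounds. The players would be louder if they pushed the reward in the same direction, but that direction is what they are trying to learn.

We break this circle by starting with a few large groups and refining them. The components come from wireless communication and distributed computing, and Appendix~\ref{sec:related} gives the details of earlier work.

\paragraph{Our Contributions.}
Our main result, Theorem~\ref{thm:pool}, lets any $s$ players who influence the reward pool their samples in Problem~C. They need not know who they are or how their actions affect the reward. The rates in the table follow. Each is optimal up to logarithmic factors, even for a controller with all $M$ streams. For additive rewards this answers the question of \cite{xnc} affirmatively, without using the visible actions that the question allows.

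\begin{center}
\begin{tabular}{lcc}
\toprule
Objective & One stream (lower bound) & Problem C (this paper)\\
\midrule
Best arm, instance complexity $H$ & $H\log(1/\delta)$ & $(H/M)\log(1/\delta)$\\
Top-$K$, $K\le\min\{\mathrm{poly}(MA),2^{M-2}\}$ & $A/\Delta^2$ & $A/(M\Delta^2)$\\
$\eps$-optimal joint arm & $M^2A/\eps^2$ & $MA/\eps^2$\\
Regret & $M\sqrt{AT}$ & $\sqrt{MAT}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Multi-player joint-action bandits.}
There are $M\ge2$ players with $A\ge2$ actions each. Their simultaneous choices form a joint arm $\bm a=(a_1,\dots,a_M)\in[A]^M$ with unknown mean $\mu_{\bm a}$. Outside Section~\ref{sec:local} we assume the following.

\begin{assumption}[Additive rewards]\label{ass:add}
$\mu_{\bm a}=\sum_{i}\theta_i(a_i)$ for some functions $\theta_i:[A]\to\mathbb R$, and $\max_{\bm a}\mu_{\bm a}-\min_{\bm a}\mu_{\bm a}\le1$.
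\end{assumption}

\paragraph{Gaps and complexity.}
The \emph{influence} of player $i$ is $\gamma_i=\max\theta_i-\min\theta_i$, so $\sum_i\gamma_i\le1$. The gap $\Delta$ is the difference between the $K$-th and $(K+1)$-st largest means. For exact identification we assume $\Delta>0$. When $K=1$, let $a_i^\star$ be the best action of player $i$ and put
\[
\Delta_{i,a}=\theta_i(a_i^\star)-\theta_i(a),\qquad
H=\max_i\sum_{a\ne a_i^\star}\Delta_{i,a}^{-2}\le\frac{A-1}{\Delta^2}.
\]
Since $\Delta_{i,a}\le\gamma_i$, we have
\begin{equation}\label{eq:influence}
\gamma_i\ge\sqrt{(A-1)/H}\ \text{ for all }i,\qquad\text{and hence}\qquad H\ge(A-1)M^2 .
\end{equation}

\paragraph{Notation.}
Let $\Lambda=\lceil C_1\log(MA)\rceil$, and let $n_0$ be the least power of two exceeding $C_0\Lambda$. Here $C_0$ and $C_1$ are sufficiently large absolute constants. The notation $O(\cdot)$ hides only absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors. We write $\clip$ for the projection onto $[-1,1]$.

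\paragraph{Concentration.}
A centered variable $\zeta$ has \emph{variance proxy} $\sigma^2$ if $\E e^{\lambda\zeta}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Each of its tails at $t$ is then at most $e^{-t^2/(2\sigma^2)}$. We also use the inequalities of Hoeffding, Chernoff, Bernstein and Paley--Zygmund. An event is \emph{negligible} if its probability is at most $2e^{-\Lambda}$.

\section{Problem Setting}
\label{sec:setting}

\paragraph{Reward model.}
When $\bm a$ is played, the players receive fresh i.i.d.\ samples from a distribution with mean $\mu_{\bm a}$ whose noise has variance proxy $1$. The distribution may depend on $\bm a$, so Bernoulli rewards are included.

\paragraph{Information asymmetry.}
We work in Problem~C, where a player sees only its own actions and rewards. The players agree in advance on a protocol and on a random seed, which is independent of the instance. Our algorithms also run in Problem~B, where actions are visible. In Problem~A all players see the same sample, so there is only one stream.

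\paragraph{Learning objectives.}
Every player must output the entire answer. With a fixed budget, the error is the probability that some player is wrong after $T$ rounds. With fixed confidence $\delta\le1/4$, player $i$ commits to an answer at a time $\tau_i$ and continues to follow the protocol. As in \cite{xnc}, we set $\tau=\max_i\tau_i$. An algorithm is \emph{$\delta$-correct} if on every instance with $\Delta>0$ the time $\tau$ is almost surely finite and a wrong commitment has probability at most $\delta$.

\paragraph{Pulses and layers.}
Suppose that player $i$ holds an ordered pair of actions $(a_i,b_i)$, with \emph{contrast} $d_i=\theta_i(a_i)-\theta_i(b_i)$. A \emph{pulse} lasts two rounds. To send $x_i=+1$, $-1$ or $0$, the player plays $(a_i,b_i)$, $(b_i,a_i)$ or $(a_i,a_i)$, respectively. Each player subtracts its second reward from its first and obtains $\sum_ix_id_i$ plus noise of variance proxy $2$.

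In a \emph{layer}, each player holds a pair and belongs to one of $n\le2M$ groups, where $n$ is a power of two. Pairs and memberships may be private, and groups may be empty. Let $D_b$ be the sum of the contrasts in group $b$. To \emph{read} the layer, group $b$ repeatedly sends row $b$ of an $n\times n$ Hadamard matrix, and each player correlates its observations with each row. After $O(n+\sigma^{-2})$ rounds each player has unbiased estimates of $D_1,\dots,D_n$ with variance proxy $\sigma^2$. Given the past, these estimate vectors are i.i.d.\ across players.

\section{Pooling with a Given Amplifier}
\label{sec:amp}

We first assume that the players can already push the reward in a common direction \emph{on average}. Fix public numbers $G\in(0,1]$ and $V>0$. A \emph{slot} consists of $\ell(G)=\lceil1024\Lambda/G^2\rceil$ pulses. The \emph{setting} of player $i$ is a private pair, with contrast $d_i$, and an integer $c_i\in[0,\ell(G)]$. To \emph{transmit} a sign $x_i$, the player sends it in $c_i$ pulses of the slot and sends $0$ in the others. By averaging over the slot, each player hears
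\begin{equation}\label{eq:slot}
S=\sum_ig_ix_i,\qquad g_i=\frac{c_id_i}{\ell(G)},
\end{equation}
plus private noise of variance proxy $(G/8)^2/(8\Lambda)$. The settings form a \emph{$(G,V)$-amplifier} if
\[
\sum_ig_i\ge G,\qquad \sum_ig_i^2\le V^2,\qquad \eta:=\frac{2\sqrt\Lambda\,V}{G}\le\frac14 .
\]
The gains $g_i$ are unknown to the players, and almost half of them may be negative.

A \emph{vote on $y$ at scale $R$} is a privately drawn sign with mean $\clip(y/R)$. Algorithm~\ref{alg:pool} locates each $D_b$ by bisection. It settles each comparison by repeatedly voting on the outcome of the previous vote. The pairs in the layer need not be those of the amplifier. All proofs are deferred to Appendix~\ref{apx:proofs}.

\begin{algorithm}[H]
\caption{\texttt{Pool}$(\eps)$, run by each player}
\label{alg:pool}
\begin{algorithmic}[1]
\Require amplifier settings with parameters $(G,V)$; a layer with $n$ groups
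\State $R_0\gets\eps/(4\eta)$; $R\gets G/8$; $\kappa\gets2\eta R$; all readings have variance proxy $R_0^2/(8\Lambda)$
\State Draw a grid of mesh $e^{\Lambda}R_0$ with a public uniform offset
\State Read the layer; for each $b$, let $I_b$ be the grid cell containing the reading of $D_b$
\For{$3\Lambda$ iterations}
  \State Read the layer afresh; for each $b$, vote at scale $R_0$ on the reading minus the midpoint of $I_b$
  \For{$b=1,\dots,n$}
    \State Transmit the vote for $b$; let $y$ be the value heard
    \For{$3\Lambda$ steps}
      \State Draw a public random sign $\xi$; vote on $y+\kappa\xi$ at scale $R$
      \State Transmit this vote; let $y$ be the value heard
    \EndFor
    \State Replace $I_b$ by its upper half if $y>0$, and by its lower half otherwise
  \EndFor
\EndFor
\State \Return the midpoints of $I_1,\dots,I_n$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pool}
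Algorithm~\ref{alg:pool} takes a deterministic number of rounds, of order
\[
\Lambda^3\Bigl(\frac{V^2}{G^2\eps^2}+\frac n{G^2}\Bigr).
\]
If the settings form a $(G,V)$-amplifier, then outside $O(M^2\Lambda^2)$ negligible events all players return the same estimates, and the estimate of each $D_b$ has error at most $\eps$.
\end{lemma}

\paragraph{Discussion.}
The first term is the time that $G^2/V^2$ observers would need if they shared their data. The second is the time needed to broadcast $n$ numbers at amplitude $G$. No individual vote is ever decoded.

\section{Building the Amplifier}
\label{sec:build}

Algorithm~\ref{alg:boot} constructs an amplifier from no prior information. Its parameters express the guess that at least $s$ players have influence at least $\gamma$. At level $n$ the players form $n$ random groups. Each group tries random pairs, keeps the trial with the largest total contrast, and scales that contrast down to about $w_n$. The trials are measured with the amplifier from level $n/2$.

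\begin{algorithm}[H]
\caption{\texttt{Bootstrap}$(s,\gamma)$, run by each player $i$}
\label{alg:boot}
\begin{algorithmic}[1]
\Require a power of two $s\le M$; $0<\gamma\le1/s$
\State Raise a private flag
\For{$n=n_0,2n_0,\dots,s$} \Comment{empty if $s<n_0$}
  \State $m\gets s/n$; $w_n\gets\frac{\gamma}{32}\sqrt{\max\{1,m/A\}}$; $G_n\gets2^{-12}nw_n$; $V_n\gets9\sqrt n\,w_n$; $\ell\gets\ell(G_n)$
  \State Privately join a uniformly random group in $[n]$
  \State Privately draw $\lceil2A/m\rceil$ independent uniform pairs from $[A]^2$
  \State Turn each pair into $11\Lambda$ trials, ordering it by a fresh private coin in each trial
  \For{each trial, viewed as a layer}
    \State If $n=n_0$, read it with variance proxy $w_n^2/(2\Lambda)$
    \State If $n>n_0$, run \texttt{Pool}$(w_n)$ with the settings and parameters of level $n/2$
  \EndFor
  \State Find the first trial with the largest estimate $\widehat D$ for one's own group; adopt one's pair from it
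  \State $c_i\gets\lceil\ell w_n/\widehat D\rceil$ if $3w_n\le\widehat D\le\ell w_n$, and $c_i\gets0$ otherwise
  \State Transmit $+1$; lower the flag if the value heard is below $2G_n$ \Comment{continue in either case}
\EndFor
\end{algorithmic}
\end{algorithm}

Afterwards the team may call \texttt{Estimate}$(\eps)$. In this call each player privately chooses a pair, and player $i$ alone forms group $i$. If $s\ge n_0$, the team runs \texttt{Pool}$(\eps)$ with the settings of the last level. If $s<n_0$, it reads the layer with variance proxy $\eps^2/(2\Lambda)$. In both cases every player obtains estimates of all $M$ contrasts.

\begin{theorem}[Pooling without communication]\label{thm:pool}
\texttt{Bootstrap}$(s,\gamma)$ and \texttt{Estimate}$(\eps)$ take deterministic numbers of rounds, respectively
\[
O\Bigl(\frac{\Lambda^5A}{s\gamma^2}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\frac{\Lambda^3}{s\eps^2}+\frac{\Lambda^3M}{s^2\gamma^2}\Bigr).
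\]
Run \texttt{Bootstrap} and then at most $(MA)^2$ calls of \texttt{Estimate}, with preset accuracies and adaptively chosen pairs. On every instance, the following both hold with probability at least $1-1/(10M)$.
\begin{enumerate}
\item[(a)] If at least $s$ players have influence at least $\gamma$, then all flags remain raised.
\item[(b)] If some flag remains raised, then every estimate of every player in every call has the requested accuracy.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
Take $A=2$ and equal influences $\gamma$, and ignore logarithms. A randomly signed group of $M/n$ players has contrast $w\approx\gamma\sqrt{M/n}$. Once the signs of the $n$ group contrasts are known, the team has $G\approx nw$ and $V\approx\sqrt n\,w$, so it acts like $n$ observers. Measuring $2n$ new groups to accuracy $w$ then costs $1/(nw^2)$ rounds of sampling and $n/(nw)^2$ rounds of broadcasting. Both equal $1/(M\gamma^2)$, for every $n$. Thus $\log M$ doublings lead from private observation to full pooling.

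\begin{remark}[Only influential players can contribute]
Suppose that the noise is Gaussian and only $s$ players have nonzero influence. The other streams then cannot affect what these $s$ players observe. The factor $s$ in Theorem~\ref{thm:pool} therefore cannot be replaced by $M$. The next section shows that each of our objectives supplies as many influential players as its pooled rate requires.
\end{remark}

\section{Problem C: Learning at the Pooled Rate}
\label{sec:main}

Our identification algorithms consist of \emph{attempts} of fixed length, in which each player either returns an answer or abstains. Part (b) of Theorem~\ref{thm:pool} makes an attempt safe when its guess is wrong. Part (a) makes it succeed when the guess is right. For the best arm, \eqref{eq:influence} shows that every player is influential.

\begin{algorithm}[H]
\caption{Best-arm attempt for Problem C, run by each player $i$}
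\label{alg:best}
\begin{algorithmic}[1]
\Require a guess $h\ge(A-1)M^2$ for $H$
\State Run \texttt{Bootstrap}$(s,\sqrt{(A-1)/h})$, where $s$ is the largest power of two not exceeding $M$
\State $\mathcal D_i\gets[A]$; write $\eps_q=\frac1{12}\sqrt{q/h}$
\While{$q:=|\mathcal D_i|\ge2$}
  \State For each $a\in\mathcal D_i$, call \texttt{Estimate}$(\eps_q)$ with the pair $(a,1)$
  \State Keep in $\mathcal D_i$ the $\lceil q/2\rceil$ actions with the largest estimates
  \State Become \emph{unsure} if a dropped estimate is within $4\eps_q$ of the largest
\EndWhile
\State Let $a$ be the surviving action and $b$ the action dropped last
\For{each of the $\lceil\log_2A\rceil$ bits of $a-1$}
  \State Call \texttt{Estimate}$(\eps_2)$ with $(a,b)$ for a one and $(b,a)$ for a zero; use $(1,1)$ if ever unsure
\EndFor
\State Abstain if the flag is lowered or some estimate in the last loop has magnitude at most $\eps_2$
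\State \Return the joint arm encoded by the signs of these estimates
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Best arm]\label{thm:best}
Let $K=1$. There is a $\delta$-correct algorithm for Problem~C, using no knowledge of the gaps, with
\[
\E[\tau]=O\Bigl(\Lambda^5\,\frac HM\,\log\frac{\log H}{\delta}\Bigr).
\]
With a fixed budget $T$ and a known bound $h\ge H$, error at most $2\exp(-\Omega(MT/(\Lambda^5h)))$ is attainable.
\end{theorem}

\begin{theorem}[Top-$K$ arms]\label{thm:topk}
Let $1\le K<A^M$ and $r=\lfloor\log_2K\rfloor+1$. There is a $\delta$-correct algorithm for Problem~C, using no knowledge of $\Delta$, with
\[
\E[\tau]=O\Bigl(\Lambda^7\,\frac{A\min\{r,M\}^2}{M\Delta^2}\,\log\frac{\log(2/\Delta)}{\delta}\Bigr).
\]
For $K\le2^{M/2}$, the factor $\Lambda^7$ can be replaced by $\Lambda^5$.
\end{theorem}

\begin{theorem}[No gap assumption]\label{thm:pac}
Let $\eps\in(0,1]$. There is an algorithm for Problem~C that takes $O(\Lambda^7MA\,\eps^{-2}\log(1/\delta))$ rounds and has the following guarantee. For every instance there are numbers $e_i$ with $\sum_ie_i\le\eps/2$ such that, with probability at least $1-\delta$, every player estimates every $\theta_i(a)-\theta_i(1)$ within $e_i$.

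In particular, every player knows every difference $\mu_{\bm a}-\mu_{\bm b}$ within $\eps$. If each player plays its own estimated best action, the resulting joint arm is $\eps$-optimal.
\end{theorem}

\begin{corollary}[Regret]\label{cor:regret}
For each horizon $T\ge2$, some algorithm for Problem~C satisfies
\[
T\max_{\bm a}\mu_{\bm a}-\E\sum_{t\le T}\mu_{\bm a_t}=O\bigl(\sqrt{\Lambda^7MAT\log T}\bigr).
\]
\end{corollary}

\paragraph{Discussion.}
None of these bounds has an additive start-up term, so the speedup is present at constant confidence. With $A=2$ and all gaps equal to $\Delta$, the run lasts $T=\widetilde O(1/(M\Delta^2))$ rounds. Consider any fixed schedule of that length, with Gaussian noise. Changing all the actions of one player changes the law of any one stream by relative entropy at most $T\Delta^2/2=\widetilde O(1/M)$. Even so, every player finishes knowing all $M$ optimal actions.

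\section{Optimality}
\label{sec:opt}

\subsection{Information-theoretic lower bounds}

Consider a controller who chooses the joint arm and sees $c$ independent samples per round. The case $c=M$ covers every algorithm for Problems B and C. The case $c=1$ covers Problem~A. The following bounds use standard changes of measure.

\begin{theorem}[Lower bounds with $c$ streams]\label{thm:lower}
Let the noise be standard Gaussian.
\begin{enumerate}
\item[(a)] If $K=1$ and $\sum_i\gamma_i<1$, every $\delta$-correct controller has $\E[\tau]\ge\frac{2H}{c}\log\frac1{2.4\delta}$.
\item[(b)] If $K<2^{M-1}$ and $\Delta\le1/(2MK)$, there is an instance with gap $\Delta$ on which every $\delta$-correct controller has $\E[\tau]\ge\frac{8(A-1)}{9c\Delta^2}\log\frac1{2.4\delta}$.
\item[(c)] For $\eps\le1/8$, finding an $\eps$-optimal arm with probability $3/4$ on all instances requires a budget $T>M^2A/(1024c\eps^2)$. For $T\ge M^2A/c$, the worst-case regret is at least $\frac3{32}M\sqrt{AT/c}$.
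\end{enumerate}
\end{theorem}

\subsection{The price of decentralization}

Dividing the bound of Theorem~\ref{thm:best} by that of Theorem~\ref{thm:lower}(a) gives the following.

\begin{corollary}[Near-optimality]
On every additive Gaussian instance with a unique best arm and $\sum_i\gamma_i<1$, and for every $\delta\le1/4$, the expected time of our algorithm is within a factor $O(\log^5(MA)\,(1+\log\log H))$ of that of any $\delta$-correct controller with all $M$ streams.
\end{corollary}

\begin{remark}[Why a one-stream lower bound does not apply]
In \cite{xnc}, communication-free pooling is ruled out by applying the change of measure to the stream of one player. That step needs the joint action to be determined by that player's history, which fails when teammates react to their own rewards. In the additive model the same step would give Theorem~\ref{thm:lower}(a) with $c=1$ for Problem~C. Theorem~\ref{thm:best} contradicts this for large $M$.
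\end{remark}

\section{Structured Rewards: Local Interactions}
\label{sec:local}

Exact additivity can be relaxed, because freezing suitable players makes a locally interacting reward additive in the remaining ones.

\begin{assumption}[Local interactions]\label{ass:local}
The players are the vertices of a known graph of maximum degree $D$. The mean is a sum of unknown functions, each depending on the actions in one clique, and $\max\mu-\min\mu\le1$.
\end{assumption}

\begin{theorem}[Local interactions]\label{thm:local}
Let $Q=(D^2+1)A^D$ and $\eps\in(0,1]$. Under Assumption~\ref{ass:local}, in Problem~C, every player can estimate all differences $\mu_{\bm a}-\mu_{\bm b}$ within $\eps$, with overall probability at least $1-\delta$, in $O(\Lambda^7Q^3MA\,\eps^{-2}\log(Q/\delta))$ rounds.
\end{theorem}

For bounded $A$ and $D$ this is $\widetilde O(M/\eps^2)$, which matches Theorem~\ref{thm:lower}(c) with $c=M$. A learner with one stream needs $\Omega(M^2/\eps^2)$ rounds.

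\section{Conclusions}

With additive rewards, hiding the actions and keeping the samples private costs only logarithmic factors relative to full pooling. This holds instance by instance for the best arm. It holds in the minimax sense for top-$K$ identification with moderate $K$, for $\eps$-optimality and for regret. The reason is that the influence which the players must estimate is also strong enough, collectively, to carry their observations.

\paragraph{Future work.}
Our absolute constants are very large, so the results establish rates and do not yet give a practical method. We do not know whether a factor growing with $M$ is necessary, whether the shared seed can be removed, or whether the $\log^2K$ in Theorem~\ref{thm:topk} is tight. Dense interactions and low-rank reward tensors also remain open.

\appendix

\section{Related Works}
\label{sec:related}

\paragraph{Structured and collaborative exploration.}
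Additive rewards are a special case of linear and factored bandits \cite{soare,factored}, and local interactions are studied in \cite{vannella}. These works have a central learner. Collaborative identification \cite{hillel,tao} obtains linear speedups through explicit messages. Algorithm~\ref{alg:best} uses the halving schedule of \cite{karnin}.

\paragraph{Information asymmetry and implicit communication.}
The three observation models are from \cite{cjj}. The closest work is \cite{xnc}, which poses the identification problem, its additive version and the pooling question. Visible actions carry elimination signals in \cite{changlu}, and visible continuous actions are used to pool estimates in \cite{parada}. In collision models, players signal through the rewards of others \cite{sic,zmcy}. All of these signals are sent by individual players, who are inaudible on the time scale considered here.

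\paragraph{Wireless networks and consensus.}
Adding observations over a shared channel is the idea behind over-the-air computation \cite{nazer,gastpar}, where the channel gains are known. Distributed beamforming \cite{mudumbai} aligns unknown gains using a feedback link from a receiver. Recursion over cluster sizes appears in \cite{olt}. Algorithm~\ref{alg:pool} combines bias amplification by repeated noisy voting \cite{fhk}, agreement by a common coin \cite{rabin}, and rounding to a randomly shifted grid \cite{ilps}. We also use weighing designs \cite{hotelling} and soft thresholding \cite{donoho}.

\paragraph{Positioning of our contribution.}
In our setting the gains are the unknown parameters and there is no feedback link. The new ingredient is the refinement in Algorithm~\ref{alg:boot}, which learns the channel through the channel itself, within a polylogarithmic factor of the time that a pooling controller needs.

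\section{Proofs}
\label{apx:proofs}

\subsection{Proof of Lemma~\ref{lem:pool}}

By Cauchy--Schwarz, a $(G,V)$-amplifier has $G\le\sqrt M\,V$. Hence
\begin{equation}\label{eq:eta}
\eta\ge2/\sqrt M\ge4e^{-\Lambda}.
\end{equation}

\begin{lemma}[One vote]\label{lem:vote}
Suppose that the settings form a $(G,V)$-amplifier. Given the past, let the players hold values $f+\zeta_i$, where the $\zeta_i$ are i.i.d.\ and centered, with variance proxy $R^2/(8\Lambda)$. Let $x_i$ be their votes at scale $R$. If $|f|\ge2\eta R$, then outside a negligible event
\[
\sgn(f)\sum_ig_ix_i\ge\frac G2\min\Bigl\{\frac{|f|}R,\frac12\Bigr\}.
\]
\end{lemma}

\begin{proof}
By symmetry, take $f>0$. Put $u=\min\{f/R,1/2\}$, so that $u\ge2\eta$. The votes are i.i.d.\ with some mean $\psi$. The function $\clip$ is increasing and satisfies $\clip(z)\ge z-(z-1)_+$. Therefore
\[
\psi\ge u-\E\bigl(\zeta_1/R-\tfrac12\bigr)_+\ge u-\int_{1/2}^\infty e^{-4\Lambda t^2}\,dt\ge u-e^{-\Lambda}\ge u-\frac\eta4>0 .
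\]
By Hoeffding's inequality, except with probability $e^{-\Lambda}$,
\[
\sum_ig_ix_i\ge\psi\sum_ig_i-V\sqrt{2\Lambda}\ge G\Bigl(u-\frac\eta4-\frac\eta{\sqrt2}\Bigr)\ge\frac{Gu}2 .\qedhere
\]
\end{proof}

We now follow Algorithm~\ref{alg:pool}, discarding negligible events as they arise.

\emph{The initial cell.} All first readings of $D_b$ are within $R_0$ of $D_b$. The grid has a point within $R_0$ of $D_b$ with probability $2e^{-\Lambda}$. So all players start with the same interval $I_b$, and it contains $D_b$.

\emph{One comparison.} Suppose that the players share $I_b$, and let $f_0$ be $D_b$ minus its midpoint. Let $S_0$ be the sum \eqref{eq:slot} for the initial votes, and let $S_1,\dots,S_{3\Lambda}$ be the subsequent sums. The votes that form $S_{t+1}$ satisfy the hypothesis of Lemma~\ref{lem:vote} on the noise, with $f=S_t+\kappa\xi$. Since $G=8R$ and $\kappa=2\eta R$, the lemma gives
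\begin{equation}\label{eq:step}
|f|\ge\kappa\quad\Longrightarrow\quad\sgn(f)\,S_{t+1}\ge\min\{4|f|,2R\}.
\end{equation}
Note that $\kappa\le R/2$. There are two consequences.
\begin{enumerate}
\item[(i)] If $|S_t|\ge2\kappa$, then $f$ has the sign of $S_t$ and $|f|\ge|S_t|/2$. So $S_{t+1}$ has the same sign, and $|S_{t+1}|\ge\min\{2|S_t|,2R\}\ge2\kappa$.
\item[(ii)] If $\xi S_t\ge0$, then $|f|\ge\kappa$, so $|S_{t+1}|\ge2\kappa$.
\end{enumerate}
The condition in (ii) has conditional probability at least $1/2$ at each step. It therefore holds during the first $2\Lambda$ steps, except with probability $4^{-\Lambda}$. At least $\Lambda$ steps then remain, and $R/\kappa\le\sqrt M\le2^\Lambda$ by \eqref{eq:eta}. Thus (i) gives $|S_{3\Lambda}|\ge2R$, and all players hear the sign of $S_{3\Lambda}$ correctly. They keep the same half of $I_b$, whatever the value of $f_0$.

Suppose now that $|f_0|\ge\eps/2=2\eta R_0$. Apply Lemma~\ref{lem:vote} at scale $R_0$, conditionally on the past before the reading. It gives $\sgn(f_0)S_0\ge G\eta=4\kappa$. By (i), the final sign is $\sgn(f_0)$.

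\emph{Accuracy.} It follows by induction that $D_b$ stays within distance $\eps/2$ of $I_b$. The final length of $I_b$ is $(e/8)^\Lambda\eps/(4\eta)$, which is at most $\eps/16$ by \eqref{eq:eta}. The midpoint is therefore within $\eps$ of $D_b$. We have discarded $O(nM\Lambda^2)$ negligible events.

\emph{Length.} There are $O(\Lambda)$ readings, each taking $O(n+\Lambda^2V^2/(G\eps)^2)$ rounds. There are $O(n\Lambda^2)$ slots, each taking $O(\Lambda/G^2)$ rounds. Since $G\le1$, the stated bound follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:pool}}

The number of negligible events discarded below is bounded by a fixed polynomial in $M$, $A$ and $\Lambda$. For large $C_1$ their union has probability at most $1/(10M)$. Since $n\ge C_0\Lambda$ at every level, the bounds of the form $e^{-\Omega(n)}$ below are negligible for large $C_0$.

If $s<n_0$, all flags stay raised and each estimation error above $\eps$ is a negligible event. A call takes $O(M+\Lambda/\eps^2)$ rounds. This is within the stated bound, because $s=O(\Lambda)$ and $s\gamma\le1$.

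Assume from now on that $s\ge n_0$. We have $nw_n\le s\gamma\le1$, so $G_n\le1$. Also $V_n/G_n=9\cdot2^{12}/\sqrt n$, so $\eta\le1/4$ for large $C_0$. Call level $n$ \emph{sound} if its settings form a $(G_n,V_n)$-amplifier. We claim that if all earlier levels are sound, then outside negligible events the gains at level $n$ satisfy
\begin{align}
&\textstyle\sum_ig_i^2\le V_n^2 &&\text{on every instance},\label{eq:V}\\
&\textstyle\sum_ig_i\ge3G_n &&\text{if $s$ players have influence at least $\gamma$}.\label{eq:G}
\end{align}
In the flag test every player hears $\sum_ig_i$ within $G_n$. If some player passes all the tests, then \eqref{eq:V} shows by induction that all levels are sound. Part (b) then follows from Lemma~\ref{lem:pool}. Under the hypothesis of (a), the same induction with \eqref{eq:G} shows that all levels are sound and all tests are passed.

To prove the claim, fix a level and write $w=w_n$.

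\emph{Step 1: the best trial controls the noise.} Let $d_i^t$ be the contrast of player $i$ in trial $t$. For a group $b$, put
\[
D_b^t=\sum_{i\in b}d_i^t,\qquad v_b^t=\Bigl(\sum_{i\in b}(d_i^t)^2\Bigr)^{1/2},\qquad D_b^\star=\max_tD_b^t .
\]
Fix one draw of pairs. Its $11\Lambda$ trials share a value $v=v_b^t$. Their sums $D_b^t$ are independent Rademacher sums with second moment $v^2$ and fourth moment at most $3v^4$. By Paley--Zygmund and symmetry, each is at least $v/2$ with probability at least $3/32$. All of them fail with probability at most $e^{-\Lambda}$. Hence we may assume
\begin{equation}\label{eq:PZ}
v_b^t\le2D_b^\star\qquad\text{for all }b\text{ and }t.
\end{equation}

\emph{Step 2: proof of \eqref{eq:V}.} Outside negligible events, all estimates of the $D_b^t$ are accurate within $w$. This holds by the tail bound at the first level and by Lemma~\ref{lem:pool} at later levels. Condition on the groups, the trials and this accuracy event.

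At the first level the arrays of estimates remain i.i.d.\ across players, because the accuracy event imposes the same condition on each array separately. At later levels the arrays coincide, and we also condition on their value. Let $t_i$ be the trial chosen by player $i$, and let $\alpha_i=c_i/\ell$. In both cases the pairs $(t_i,\alpha_i)$ are independent, and they are identically distributed within each group. The gain of player $i$ is $g_i=\alpha_id_i^{t_i}$.

Let $(t,\alpha)$ be a choice made in group $b$, with $\alpha>0$. Then $3w\le\widehat D\le\ell w$, so $w/\widehat D\le\alpha\le2w/\widehat D$. Accuracy gives $D_b^t\ge\widehat D-w$ and $D_b^\star\le\widehat D+w$. With \eqref{eq:PZ} we obtain
\begin{equation}\label{eq:choice}
\alpha D_b^t\ge\tfrac23w,\qquad\alpha v_b^t\le6w .
\end{equation}
In particular, $|g_i|\le6w$. Since the choices within a group have a common law,
\begin{equation}\label{eq:moments}
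\sum_{i\in b}\E g_i^2=\E\bigl[(\alpha v_b^t)^2\bigr]\le36w^2,\qquad
\sum_{i\in b}\E g_i=\E\bigl[\alpha D_b^t\bigr]\ge\tfrac23w\,\Prob(\alpha>0).
\end{equation}
The independent variables $g_i^2/(36w^2)$ lie in $[0,1]$, and their sum has mean at most $n$. It exceeds $2n$ with probability at most $e^{-n/3}$. This proves \eqref{eq:V}.

\emph{Step 3: many groups have a large contrast.} This step concerns only the random groups and trials. Fix $s$ players of influence at least $\gamma$. Call a group \emph{rich} if it contains at least $m/2$ of them. The groups that are not rich contain fewer than $s/2$ of them in total. So if fewer than $n/32$ groups are rich, some set of $n/32$ groups contains at least $s/2$ of these players. This has probability at most $2^n2^s32^{-s/2}\le2^{-s/2}$.

For each of these players, a random pair has $|d_i|\ge\gamma/2$ with probability at least $1/A$. Indeed, whatever the second action is, the best or the worst action differs from it in value by at least $\gamma/2$. We show that with probability at least $1/2$, a rich group has a draw in which at least $\max\{1,m/(4A)\}$ members have $|d_i|\ge\gamma/2$.
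\begin{itemize}
\item If $m\le4A$, its influential members draw at least $A$ pairs in total. One of these succeeds with probability at least $1-1/e$.
\item If $m>4A$, the number of successes in one draw dominates a binomial variable of mean at least $m/(2A)>2$. A binomial variable reaches the integer part of its mean with probability at least $1/2$.
\end{itemize}
Such a draw has $v_b^t\ge\frac\gamma4\sqrt{\max\{1,m/A\}}=8w$, so $D_b^\star\ge4w$ by \eqref{eq:PZ}. Given the memberships, the draws of different groups are independent. By Hoeffding's inequality, at least $n/128$ groups have such a draw, except with probability $e^{-n/256}$.

\emph{Step 4: proof of \eqref{eq:G}.} We have $\sum_b|D_b^\star|\le\sum_i\gamma_i\le1$ and $(\ell-1)w\ge512w/G_n=2^{21}/n$. So at most $2^{-21}n$ groups have $D_b^\star>(\ell-1)w$. By Step~3, at least $n/256$ groups satisfy
\[
4w\le D_b^\star\le(\ell-1)w .
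\]
In these groups, accuracy forces $\alpha>0$. Under the conditioning of Step~2, \eqref{eq:moments} now gives $\E\sum_ig_i\ge nw/384$. The gains are independent and bounded by $6w$, and their total variance is at most $36nw^2$. By Bernstein's inequality, $\sum_ig_i\ge nw/768\ge3G_n$ except with probability $e^{-\Omega(n)}$.

\emph{Step 5: length.} Since $w_{n/2}\ge w_n$, Lemma~\ref{lem:pool} bounds the cost of one trial at level $n>n_0$ by $O(\Lambda^3/(nw_n^2))$. The same bound covers the flag test. It also covers a trial at level $n_0=O(\Lambda)$. Each level has $O(\Lambda\max\{1,A/m\})$ trials, and
\[
\frac{\max\{1,A/m\}}{nw_n^2}=\frac{1024\max\{1,A/m\}}{n\gamma^2\max\{1,m/A\}}=\frac{1024A}{s\gamma^2}.
\]
Summing over $O(\Lambda)$ levels gives the length of \texttt{Bootstrap}. At the last level, $G_s=\Theta(s\gamma)$ and $V_s^2/G_s^2=\Theta(1/s)$. Lemma~\ref{lem:pool} with at most $2M$ groups gives the length of \texttt{Estimate}. \hfill$\square$

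\subsection{Proof of Theorem~\ref{thm:best}}

We first record the usual conversion from attempts to a fixed-confidence algorithm.

\begin{lemma}\label{lem:double}
Suppose that attempt $j=1,2,\dots$ has deterministic length at most $L2^j$. Call a run of it \emph{good} if no player returns a wrong answer and, when $j\ge j^\star$, no player abstains. Here $j^\star$ may depend on the instance. If each run is good with probability at least $0.9$, there is a $\delta$-correct algorithm with $\E[\tau]=O(L2^{j^\star}\log(j^\star/\delta))$.
\end{lemma}

\begin{proof}
In epoch $j$, run attempt $j$ independently $N_j=\lceil4\log(4j^2/\delta)\rceil$ times. A player commits the first time that more than half of the runs in an epoch give it the same answer. By Hoeffding's inequality, more than half of the runs are good, except with probability $e^{-0.32N_j}\le\delta/(4j^2)$. In that case nobody commits wrongly in epoch $j$, and everybody has committed by its end if $j\ge j^\star$. Summing over $j$ proves correctness. Epoch $j^\star+k$ is needed with probability at most $4^{-k}$, which gives the bound on $\E[\tau]$.
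\end{proof}

Consider Algorithm~\ref{alg:best} on the event of Theorem~\ref{thm:pool}.

\emph{No wrong answers.} If some player returns an answer, its flag is raised, so all estimates are accurate. An unsure player announces with contrast $0$, which would make everybody abstain. Hence no player is unsure. Every dropped action is then worse than the empirical leader of its phase by more than $2\eps_q$. So the survivor of player $i$ is $a_i^\star$, and its final pair has contrast above $2\eps_2$. All announced bits are therefore decoded correctly.

\emph{No abstentions when $h\ge H$.} All flags stay raised by \eqref{eq:influence}. Suppose that $a_i^\star\in\mathcal D_i$ at the start of a phase. An action whose estimate is within $4\eps_q$ of the largest has gap at most $6\eps_q$. At most $36\eps_q^2H\le q/4$ suboptimal actions have such a gap. Since $1+\lfloor q/4\rfloor\le\lceil q/2\rceil$, every action within $4\eps_q$ of the largest estimate is kept, including $a_i^\star$. Thus nobody becomes unsure, and all estimates in the last loop have magnitude above $\eps_2$.

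\emph{Length.} \texttt{Bootstrap} takes $O(\Lambda^5h/M)$ rounds. A call of \texttt{Estimate}$(\eps_q)$ takes $O(\Lambda^3h/(Mq))$ rounds, because $q\le A$. Each of the $O(\log A)$ phases and announced bits thus takes $O(\Lambda^3h/M)$ rounds. The total is $O(\Lambda^5h/M)$.

For fixed confidence, apply Lemma~\ref{lem:double} with $h=2^{j-1}(A-1)M^2$ in attempt $j$. By \eqref{eq:influence}, the first guess with $h\ge H$ has $h\le2H$ and $j=O(\log H)$. For a fixed budget, run as many attempts as fit, say $N$, and let each player take the majority answer. The error is at most $e^{-0.32N}$. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:pac} and Corollary~\ref{cor:regret}}
\label{apx:pac}

Let $x=\eps/(8+2\log_2M)$. One run proceeds as follows. For every power of two $s\le M$, the team runs \texttt{Bootstrap}$(s,x/s)$. It then calls \texttt{Estimate}$(x/s)$ once for each $a\in[A]$, with all players using the pair $(a,1)$. By Theorem~\ref{thm:pool}, the run has length
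\[
\sum_sO\Bigl(\frac{\Lambda^5As+\Lambda^3AM}{x^2}\Bigr)=O\Bigl(\frac{\Lambda^7MA}{\eps^2}\Bigr).
\]
With probability at least $0.9$, the conclusions of that theorem hold for all $s$. Assume this event.

Each player uses the largest $s$ for which its own flag stayed raised. Such an $s$ exists, since $s=1$ always qualifies. Sort the influences as $\gamma_{(1)}\ge\dots\ge\gamma_{(M)}$. Let $s^\star$ be the largest power of two with $\gamma_{(s^\star)}\ge x/s^\star$, or $1$ if there is none. Every player uses some $s\ge s^\star$, and its estimates are accurate within $x/s$.

The player replaces each estimate $\widehat d$ by the point of $[\widehat d-x/s,\widehat d+x/s]$ nearest to $0$. This point lies between $0$ and the true contrast, and it is within $2x/s$ of that contrast. The error for a contrast of player $i$ is therefore at most
\[
e_i:=\min\{\gamma_i,\,2x/s^\star\}.
\]
The players of rank below $2s^\star$ contribute at most $4x$ to $\sum_ie_i$. For a power of two $s$ with $2s^\star\le s\le M$, the players with rank in $[s,2s)$ contribute at most $s\gamma_{(s)}<x$. Hence $\sum_ie_i\le(4+\log_2M)x=\eps/2$.

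The numbers $e_i$ do not depend on the run. Taking coordinatewise medians over $O(\log(1/\delta))$ runs thus raises the success probability to $1-\delta$. The last two assertions of the theorem follow because coordinate $i$ contributes an error of at most $2e_i$ to each. This proves Theorem~\ref{thm:pac}.

\emph{Regret.} Each player keeps a private set of active actions, initially $[A]$. In phase $j\ge1$ it lists these actions, with repetitions, under $A$ labels. Given the past, this defines another instance satisfying Assumption~\ref{ass:add}. The team performs $O(\log T)$ runs on it with $\eps=2^{-j}$.

In each run, a player marks those of its own actions whose unshrunk estimates are within $2x/s$ of its largest one. In a successful run it marks every optimal action, and every marked action has gap at most $\min\{\gamma_i,4x/s^\star\}\le2e_i$. The player retains the actions marked in a majority of the runs. If there are none, it keeps its current set.

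Except with probability $T^{-2}$, most runs of a phase succeed. The optimal actions then survive, and every surviving joint arm has gap at most $2\sum_ie_i\le2^{-j}$. So phase $j$ costs at most $2^{1-j}$ per round. It lasts at most $B4^j$ rounds, where $B=O(\Lambda^7MA\log T)$. The phases with $2^j\le\sqrt{T/B}$ cost $O(\sqrt{BT})$ in total, and all later rounds cost $O(\sqrt{B/T})$ each. Failures add at most $1$ to the expected regret. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:topk}}

\begin{lemma}[Stability of the top-$K$ set]\label{lem:stable}
Let $\mu$ and $\mu'$ be additive, with $|\theta_i(a)-\theta_i'(a)|\le\eps$ for all $i$ and $a$. Suppose that $\mu$ has top-$K$ set $\mathcal S$ and gap $\Delta>4r\eps$. Then $\mu'$ has top-$K$ set $\mathcal S$ and gap at least $\Delta-4r\eps$.
\end{lemma}

\begin{proof}
Let $\bm a^\star$ maximize $\mu$. Suppose that $\bm a\in\mathcal S$ differs from $\bm a^\star$ in $k$ coordinates. All $2^k$ mixtures of these two arms have mean at least $\mu_{\bm a}$, so they lie in $\mathcal S$. Hence $k\le r-1$. An arm $\bm c\notin\mathcal S$ at Hamming distance $1$ from $\mathcal S$ is therefore within distance $2r$ of every $\bm a\in\mathcal S$, and
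\[
\mu'_{\bm a}-\mu'_{\bm c}\ge\Delta-4r\eps>0 .
\]
Now take any $\bm a\in\mathcal S$ and $\bm b\notin\mathcal S$. Walk from $\bm a$ to a maximizer of $\mu'$ and then to $\bm b$, along shortest Hamming paths. By additivity, $\mu'\ge\min\{\mu'_{\bm a},\mu'_{\bm b}\}$ along the walk. Its first point $\bm c$ outside $\mathcal S$ satisfies the displayed inequality. So $\mu'_{\bm b}\le\mu'_{\bm c}\le\mu'_{\bm a}-(\Delta-4r\eps)$.
\end{proof}

\emph{The case $K\le2^{M/2}$.} Fewer than $r$ players have influence below $\Delta/r$. Otherwise, changing the actions of $r$ such players in a best arm would produce $2^r>K$ arms with mean above $\max\mu-\Delta$, which is impossible. Since $r-1\le M/2$, at least $M/2$ players have influence at least $\Delta/r$. Let $s$ be the largest power of two not exceeding $M/2$. Then $\sum_i\gamma_i\le1$ gives $\Delta\le\min\{1,r/s\}$.

Attempt $j$ uses the guess $x=2^{-(j-1)/2}\min\{1,r/s\}$ for $\Delta$. It runs \texttt{Bootstrap}$(s,x/r)$. It then estimates all $\theta_i(a)-\theta_i(1)$ within $\eps=x/(10r)$, using $A$ calls. Its length is $O(\Lambda^5Ar^2/(Mx^2))$. A player returns its estimated top-$K$ set if its flag is raised and its estimated gap exceeds $4r\eps$.

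On the event of Theorem~\ref{thm:pool}, any returned set is correct, by Lemma~\ref{lem:stable} applied with the estimate in the role of $\mu$. If $x\le\Delta$, all flags stay raised. The lemma then shows that every estimated gap is at least $x-4r\eps=6r\eps$, so nobody abstains. Lemma~\ref{lem:double} gives the bound.

\emph{The case $K>2^{M/2}$.} Now $\min\{r,M\}\ge M/2$. Attempt $j$ is one run from Appendix~\ref{apx:pac} with $\eps=x/3$, where $x=2^{-(j-1)/2}$. A player returns its estimated top-$K$ set if the estimated gap exceeds $\eps$. With probability at least $0.9$, all differences of means are estimated within $\eps$. A returned set is then correct, and nobody abstains if $x\le\Delta$. The length is $O(\Lambda^7MA/x^2)$, and Lemma~\ref{lem:double} again applies. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $N_{i,a}$ be the number of rounds in which player $i$ plays $a$. By \cite[Lemma~1]{kcg}, if two instances $\nu$ and $\nu'$ have different answers, a $\delta$-correct algorithm satisfies $\sum_{\bm a}\E_\nu[N_{\bm a}]\,\mathrm{KL}(\nu_{\bm a},\nu'_{\bm a})\ge\log\frac1{2.4\delta}$, where $N_{\bm a}$ counts the pulls of $\bm a$. So if raising $\theta_i(a)$ by $z$ gives an admissible instance with a different answer, then
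\begin{equation}\label{eq:transport}
\frac{cz^2}2\,\E[N_{i,a}]\ge\log\frac1{2.4\delta}.
\end{equation}

(a) Take a player $i$ attaining $H$. For each $a\ne a_i^\star$, let $z$ decrease to $\Delta_{i,a}$ in \eqref{eq:transport}. The alternatives are eventually admissible because $\sum_i\gamma_i<1$. Summing over $a$ gives the claim.

(b) Here $r\le M-1$. Set $\theta_i(1)=0$ for all $i$ and $\theta_i(2)=-2^{i-1}\Delta$ for $i\le r$. Give every other action the value $-K\Delta$. The top $K$ means are $0,-\Delta,\dots,-(K-1)\Delta$, and the next is $-K\Delta$. For each $a\ge2$, raising $\theta_M(a)$ by $3\Delta/2$ gives an admissible instance whose unique top-$K$ set contains $(1,\dots,1,a)$. Sum \eqref{eq:transport} over these $A-1$ actions.

(c) We apply the argument of \cite{auer} to each player. Let $\theta_i(a)=\gamma\mathbf 1\{a=u_i\}$, where the $u_i$ are independent and uniform and $\gamma\le1/M$. Fix all $u_k$ with $k\ne i$, and compare with the instance in which $\theta_i=0$. The relative entropies from that instance to the $A$ choices of $u_i$ sum to $c\gamma^2T/2$. By Pinsker's and Jensen's inequalities, any output $\widehat{\bm a}$ satisfies
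\[
\Prob(\widehat a_i=u_i)\le\frac1A+\sqrt{\frac{c\gamma^2T}{4A}}\le\frac58
\qquad\text{whenever }T\le\frac A{16c\gamma^2}.
\]
The expected fraction of wrong coordinates is then at least $3/8$.

Take $\gamma=8\eps/M$. An $\eps$-optimal arm has at most a fraction $1/8$ of wrong coordinates. Success with probability $3/4$ would make the expected fraction at most $11/32<3/8$, a contradiction. For regret, take $\gamma=\frac14\sqrt{A/(cT)}$ and let $\widehat{\bm a}$ be the arm played in a uniformly random round. The regret is then at least $\frac38TM\gamma$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:local}}

Color the players greedily with $D^2+1$ colors, so that players of the same color are at distance at least $3$. Fix a color class $J$ and a word $z\in[A]^D$. For each $i\in J$, freeze its $k$-th neighbor at action $z_k$. This is consistent, because these neighborhoods are disjoint and avoid $J$. Freeze all other players outside $J$ at action $1$. A frozen player follows the protocol, but always plays its frozen action.

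No clique contains two members of $J$, so the resulting instance satisfies Assumption~\ref{ass:add}. Apply Theorem~\ref{thm:pac} to each of these at most $Q$ instances, with accuracy $\eps/Q$ and confidence $\delta/Q$. With probability at least $1-\delta$, every player learns the effect of changing any player $i$ from action $1$ to any action $a$, for every configuration of the neighbors of $i$. The error bounds sum to at most $\eps/2$ over all $i$ and all instances.

Changing one coordinate at a time expresses $\mu_{\bm a}-\mu_{(1,\dots,1)}$ as a sum of one such effect per player. This quantity is therefore estimated within $\eps/2$, simultaneously for all $\bm a$. The total length is $Q\cdot O(\Lambda^7MA(Q/\eps)^2\log(Q/\delta))$. \hfill$\square$

\end{document}
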